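\documentclass{amsart}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title[]{Synchronization of Kuramoto oscillators\\ from the Location of their Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(a_{ij})$ be the adjacency matrix of a connected graph and let
$$f(\theta_1,\dots,\theta_n)=\sum_{i,j=1}^n a_{ij}\cos(\theta_i-\theta_j).$$
A local maximum of $f$ is known to be global if its phases lie in a half circle, or in two opposite arcs shorter than $90^\circ$. We determine all finite unions of arcs with this property, by showing that the phases of a spurious local maximum on any network are also stable on a weighted ring. The half circle can be replaced by an arc of $257.45\dots^\circ$, the first positive root of $\tan x=x$, and by no longer arc. The minimum degree at which such a region tolerates a small fraction of outliers is $0$, $n/3$ or $n/2$, depending on its shape. As an application, a connected graph on $n\geq400$ vertices with more than $\binom{n-3}{2}+4$ edges has no spurious local maximum, and this is sharp.
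\end{abstract}
\maketitle

\section{Introduction}
We ask how much the phases of a stable configuration of oscillators reveal when the network is unknown. Let $G=(V,E)$ be a connected graph with adjacency matrix $(a_{ij})_{i,j=1}^n$, let $\T=\mathbb{R}/2\pi\mathbb{Z}$ and define $f:\T^n\to\mathbb{R}$ by
$$f(\theta_1,\dots,\theta_n)=\sum_{i,j=1}^n a_{ij}\cos(\theta_i-\theta_j).$$
Graphs are simple unless they are called weighted, in which case any symmetric $a_{ij}\geq0$ are allowed. The local maxima of $f$ are the stable states of the Kuramoto model $\dot\theta_i=\sum_j a_{ij}\sin(\theta_j-\theta_i)$. The global maxima are the constant configurations, and every other local maximum is called \emph{spurious}.

Spurious local maxima do not exist if all degrees are at least $\mu(n-1)$ and $\mu$ is large. The sufficient value was lowered from $0.9395$ (Taylor \cite{taylor}) to $0.7929$ (Ling, Xu \& Bandeira \cite{ling}), $0.7889$ (Lu \& Steinerberger \cite{lu}), $3/4$ (Kassabov, Strogatz \& Townsend \cite{kst}) and below $3/4$ (Lepsveridze \& Zhang \cite{lz}). A computer-assisted proof of O'Keeffe \cite{okeeffe} gives the critical value $0.6929\dots$

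Many arguments in this area end by confining the phases to a region of the circle where no graph can have a spurious local maximum. Two regions are in use. One is the half circle, see \cite[Lemma 2.9]{expander} or \cite[Lemma 2]{lz}. The other is the double cone $|\sin\theta|<1/\sqrt2$ of \cite{ling}, which comes from a cut condition of Taylor. The distinctive step of Lu \& Steinerberger is to confine only \emph{most} phases to a double cone and to control the remaining outliers by density. This suggests a problem that we have not found in the literature.

\begin{quote}
\textbf{Question.} Which regions of the circle can take the place of the double cone, and how dense must the network be for outliers to be harmless?
\end{quote}

The answer is governed by the \emph{gaps} of a finite set $X\subset\T$, the arcs between consecutive points of $X$.

\begin{definition}
Let $X\subset\T$ be finite, with gaps of lengths $g_0,\dots,g_{m-1}$ in cyclic order, $g_0$ being the largest. We call $X$ admissible if
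\begin{equation}\label{adm}
g_0<\pi,\qquad g_k<\frac\pi2\quad(k\geq1),\qquad 1+\cot g_0\sum_{k\geq1}\tan g_k>0.
\end{equation}
\end{definition}

A local maximum is \emph{nondegenerate} if its Hessian is negative definite modulo rotation.

\begin{theorem}\label{t1}
The set of phases of a spurious local maximum on any connected weighted graph is admissible. Conversely, every $\theta\in\T^n$ whose set of phases is admissible is a nondegenerate local maximum on some connected weighted graph. After an arbitrarily small perturbation, every admissible set is the set of phases of a nondegenerate local maximum on a connected simple graph.
\end{theorem}

On a ring, \eqref{adm} is the known criterion for linear stability with at most one long link, see Bronski, DeVille \& Ferguson \cite[\S3.2]{bdf} and Delabays, Coletta \& Jacquod \cite{dcj}. The new statement is that \emph{no network does better than the ring}.

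\begin{corollary}
Let $U\neq\T$ be a nonempty finite union of disjoint closed arcs of positive length. Let $|U|$ be its total length and let $h_0\geq h_1\geq\dots$ be the lengths of its holes, the components of $\T\setminus U$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some connected graph has a spurious local maximum with all phases in $U$.
\item[(ii)] $U$ contains an admissible set.
\item[(iii)] We have
\begin{equation}\label{region}
h_0<\pi,\qquad h_k<\frac\pi2\quad(k\geq1),\qquad 1+\cot h_0\,\Bigl(|U|+\sum_{k\geq1}\tan h_k\Bigr)>0.
\end{equation}
\end{enumerate}
Let $L_*=4.4934\dots$ be the first positive root of $\tan x=x$. These statements are false for a single arc of length at most $L_*$, and true for every $U$ with $|U|>L_*$.
\end{corollary}

For local maxima, the half-circle lemma therefore holds with $257.45\dots^\circ$ in place of $180^\circ$. Its two-arc companion holds for any two arcs of total length at most $\pi$, wherever they are placed.

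We turn to outliers. For a nonempty closed set $U\subset\T$, let
$$\mu(U)=\begin{cases}0&\text{if $U$ lies in an open half circle,}\\ 1/2&\text{if $U$ contains two antipodal points,}\\ 1/3&\text{otherwise.}\end{cases}$$
A vertex is an \emph{$\varepsilon$-outlier} if its phase is at distance more than $\varepsilon$ from $U$.

\begin{theorem}\label{t2}
Suppose that some neighborhood of $U$ contains no admissible set, and consider connected graphs with minimum degree at least $\mu(n-1)$.
\begin{enumerate}
\item If $\mu>\mu(U)$, there is $\varepsilon=\varepsilon(U,\mu)>0$ such that every local maximum with at most $\varepsilon n$ $\varepsilon$-outliers is global.
\item If $0<\mu<\mu(U)$, then for every $\varepsilon>0$ there are arbitrarily large graphs with a spurious local maximum whose number of $\varepsilon$-outliers is bounded independently of $n$.
\end{enumerate}
\end{theorem}

The double cones used in \cite{lu} thus tolerate a small fraction of outliers down to density $1/2$. Below $1/2$, we will see that two outliers defeat them, however narrow the cones are. Our last result concerns a bound on the number of edges, with no assumption on the minimum degree.

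\begin{theorem}\label{t3}
A connected graph on $n\geq400$ vertices with at least $\binom{n-3}{2}+4$ edges has a spurious local maximum if and only if it is obtained from $K_{n-3}$ by joining two distinct vertices by a path through three new vertices.
\end{theorem}

We have not optimized the number $400$, but some restriction is needed. The square of the $8$-cycle has $16>\binom52+4$ edges, and $\theta_j=\pi j/4$ is a nondegenerate local maximum on it.

All three theorems come from one observation. If an edge is replaced by a path through the phases that it passes over, with weights that transmit the same force, then the configuration only becomes more stable. Doing this to every edge turns the network into a ring. We do not know how the optimal arc length grows when the minimum degree is required to be at least $\mu(n-1)$.

\section{Proofs}
\subsection{Ingredients.}
We write $z_j=e^{\mathrm{i}\theta_j}$. For an edge $e=\{i,j\}$ of weight $a_e$, let $I_e$ be a shortest arc between $\theta_i$ and $\theta_j$ and let $\ell_e\in[0,\pi]$ be its length. We first collect standard facts, see \cite{ling,expander}. A local maximum satisfies $\sum_ja_{ij}\sin(\theta_j-\theta_i)=0$ for all $i$, and
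\begin{equation}\label{hess}
\sum_{e=\{i,j\}}a_e\cos\ell_e\,(w_i-w_j)^2\geq0\qquad\text{for all }w\in\mathbb{R}^n.
\end{equation}
Taking for $w$ the indicator of a vertex gives
\begin{equation}\label{field}
\sum_ja_{ij}z_j=\lambda_iz_i,\qquad\text{where}\quad\lambda_i=\sum_ja_{ij}\cos(\theta_i-\theta_j)\geq0.
\end{equation}
Adding \eqref{hess} for $w=\cos\theta$ and $w=\sin\theta$ gives
\begin{equation}\label{lxb}
\sum_ea_e\cos\ell_e\,(1-\cos\ell_e)\geq0.
\end{equation}
In the other direction, a critical point with all $\ell_e<\pi/2$ is a nondegenerate local maximum.

\smallskip
The second ingredient is the \emph{current} through a point $t\in\T$ that is not a phase,
$$J(t)=\sum_{e:\,t\in I_e}a_e\sin\ell_e.$$
When $t$ moves counterclockwise across a phase $x$, the current changes by
$$\sum_{i:\,\theta_i=x}\ \sum_ja_{ij}\sin(\theta_j-\theta_i).$$
At a critical point it is therefore a constant $J\geq0$.

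\smallskip
The third ingredient compares one long edge with two short ones. For $0<g<\pi$, let
$$\psi_g(s)=\frac{\cos(g+s)-\cos g}{\sin g}=-\sin s-(1-\cos s)\cot g.$$
This is the gain from stretching, by $s$, an edge of length $g$ that carries unit current. The next lemma is a form of Wolstenholme's classical triangle inequality.

\begin{lemma}
If $g,h>0$ and $g+h<\pi$, then for all $s,t\in\mathbb{R}$
\begin{align}
\psi_{g+h}(s+t)&\geq\psi_g(s)+\psi_h(t),\label{sub}\\
(s+t)^2\cot(g+h)&\leq s^2\cot g+t^2\cot h.\label{cot}
\end{align}
\end{lemma}

\begin{proof}
We have
$$\psi_{g+h}(s+t)-\psi_g(s)-\psi_h(t)=\frac{\bigl|e^{-\mathrm{i}(g+s)}\sin h+e^{\mathrm{i}(h+t)}\sin g-\sin(g+h)\bigr|^2}{2\sin g\,\sin h\,\sin(g+h)}.$$
Indeed, expanding the square shows that the two sides differ by a term independent of $s$ and $t$, and both vanish at $s=t=0$. This proves \eqref{sub}. Its linear terms at the origin cancel, and its quadratic terms give \eqref{cot}.
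\end{proof}

\subsection{Proof of Theorem \ref{t1}.}
\begin{proof}
Let $\theta$ be a spurious local maximum. Let $x_0,\dots,x_{m-1}$ be its distinct phases in cyclic order, with the gap $g_k$ running from $x_k$ to $x_{k+1}$ (indices modulo $m$) and with $g_0$ the largest gap.

\smallskip
\textbf{Step 1: The Current is Positive.}
If $J=0$, every edge has length $0$ or $\pi$. Since the graph is connected and $\theta$ is not constant, some edge has length $\pi$, which contradicts \eqref{lxb}. Hence $J>0$. Every gap is then contained in an arc $I_e$ with $\ell_e<\pi$. It follows that all $g_k<\pi$ and that $m\geq3$.

\smallskip
\textbf{Step 2: Comparison with a Ring.}
For $u\in\mathbb{R}^m$, let $\theta^u$ be obtained by rotating all vertices at $x_k$ by $u_k$. Put $s_k=u_{k+1}-u_k$, so that $s$ ranges over the hyperplane $\sum_ks_k=0$.

The contribution to $f/2$ of an edge of length $0$ does not change, and that of an edge of length $\pi$ cannot decrease. For any other edge, $I_e$ is a union of gaps, indexed by a set $K_e$. By repeated use of \eqref{sub}, its contribution changes by
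$$a_e\sin\ell_e\cdot\psi_{\ell_e}\Bigl(\sum_{k\in K_e}s_k\Bigr)\geq a_e\sin\ell_e\sum_{k\in K_e}\psi_{g_k}(s_k).$$
When we sum over the edges, each $\psi_{g_k}(s_k)$ receives the coefficient $J$. Thus, for every $u$,
\begin{equation}\label{ring}
f(\theta^u)-f(\theta)\geq2J\,\Psi(s),\qquad\text{where}\quad\Psi(s)=\sum_{k=0}^{m-1}\psi_{g_k}(s_k).
\end{equation}
Here $2\Psi$ is exactly the change of the functional of the ring through $x_0,\dots,x_{m-1}$ with weights $1/\sin g_k$. Since $J>0$, the origin is a local maximum of $\Psi$ on the hyperplane.

\smallskip
\textbf{Step 3: Analyzing the Ring.}
Suppose that $g_l\geq\pi/2$ for some $l\geq1$. At the point with $s_0=t$, $s_l=-t$ and all other coordinates zero,
$$\Psi=-(1-\cos t)(\cot g_0+\cot g_l).$$
This is positive for small $t\neq0$ unless $g_0=g_l=\pi/2$. In that case it vanishes, so for small $t$ this point is a local maximum too, and all the derivatives $\psi_{g_k}'(s_k)$ agree there. But the derivative is $-\cos t$ for $k=0$ and $-1$ for any $k\notin\{0,l\}$, a contradiction.

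Therefore $g_k<\pi/2$ for all $k\geq1$. Let $T=\sum_{k\geq1}\tan g_k$. On the hyperplane,
\begin{equation}\label{taylor}
\Psi(s)=-\frac12\sum_ks_k^2\cot g_k+\frac16\sum_ks_k^3+O(|s|^4).
\end{equation}
For $s_0=-tT$ and $s_k=t\tan g_k$ $(k\geq1)$, this becomes
$$\Psi=-\frac{t^2}{2}\,T\,(1+T\cot g_0)-\frac{t^3}{6}\Bigl(T^3-\sum_{k\geq1}\tan^3g_k\Bigr)+O(t^4).$$
The last bracket is positive because $m\geq3$. If $1+T\cot g_0\leq0$, then $\Psi>0$ for small $t<0$, which is impossible. This proves \eqref{adm}. (Cubic terms rule out configurations on the corners of a square in a similar way in \cite{lz,okeeffe}.)

\smallskip
\textbf{Step 4: The Converse.}
Let $X$ be admissible. By Cauchy--Schwarz, $\sum_{k\geq1}s_k^2\cot g_k\geq s_0^2/T$ on the hyperplane. Hence $\sum_ks_k^2\cot g_k>0$ if $s_0\neq0$, and this is also clear if $s_0=0$ and $s\neq0$. By \eqref{taylor}, $X$ is a nondegenerate local maximum on the ring with weights $1/\sin g_k$. If several vertices share a phase, we put one of them on the ring and attach the others to it as leaves. This preserves criticality and nondegeneracy.

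To obtain a simple graph we use a construction of Canale \cite{canale}. By the implicit function theorem, a ring with nearby rational weights has a nondegenerate local maximum $X'$ near $X$. Scale these weights to integers $p_k$. Place a clique of size $N>4\max_kp_k$ at each point of $X'$, and join the $k$th clique to the next by a $p_k$-regular bipartite graph. The resulting configuration is critical.

Its Hessian preserves the space of vectors that are constant on each clique, and hence also the orthogonal complement. On the first space, the form \eqref{hess} is $N$ times that of the ring. On the second, the edges inside cliques contribute $N\|w\|^2$ and the others at least $-4\max_kp_k\,\|w\|^2$. So the form is positive definite modulo constants.
\end{proof}

We record one consequence of \eqref{adm}:
\begin{equation}\label{two}
\text{any two gaps of an admissible set have total length less than }\pi.
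\end{equation}
This is clear if $g_0\leq\pi/2$. Otherwise it follows from $\tan g_k\leq T<\tan(\pi-g_0)$ for $k\geq1$.

\begin{proof}[Proof of the Corollary]
Theorem \ref{t1} shows that (i) implies (ii). Admissibility is an open condition, so an admissible subset of $U$ can be moved into the interior of $U$. The last part of Theorem \ref{t1} then gives (i). In the rest of the proof we use $\tan x\geq x$ and $\tan x+\tan y\leq\tan(x+y)$ for $x,y\geq0$ with $x+y<\pi/2$.

If (iii) holds, the endpoints of the arcs of $U$ together with a sufficiently fine subdivision of these arcs form an admissible set. Conversely, let $X\subset U$ be admissible. If $h_0<\pi/2$, then (iii) is automatic. Otherwise the largest hole lies in the gap $g_0$, so $h_0\leq g_0<\pi$. Every other hole lies in another gap or in the rest of $g_0$, which has length $g_0-h_0<\pi/2$. Thus $h_k<\pi/2$ for $k\geq1$. This settles the case $h_0=\pi/2$. If $h_0>\pi/2$, then
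\begin{align*}
|U|+\sum_{k\geq1}\tan h_k&\leq\sum_{k\geq1}\tan g_k+\tan(g_0-h_0)\\
&<\tan(\pi-g_0)+\tan(g_0-h_0)\leq\tan(\pi-h_0),
\end{align*}
which is the last inequality in \eqref{region}.

For a single arc of length $L$, \eqref{region} says that $L>\pi$ and $L\cot L<1$, that is, $L>L_*$. Finally, let $|U|>L_*$. The holes then have total length less than $\pi$, so only the last inequality in \eqref{region} is in question, and only when $h_0>\pi/2$. In that case $L_*<|U|<3\pi/2$, and
$$|U|+\sum_{k\geq1}\tan h_k<\tan(|U|-\pi)+\sum_{k\geq1}\tan h_k\leq\tan(\pi-h_0).$$
This completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t2}.}
\begin{proof}
Steps 1--3 prove the first part. In Steps 1 and 2 we assume that $U$ does not lie in an open half circle, and we show that few outliers can sustain only a small current.

\smallskip
\textbf{Step 1: A Test Function.}
Let $W$ be the closed $\delta$-neighborhood of $U$. It is a finite union of arcs, and its holes $h_0\geq h_1\geq\dots$ are shorter than $\pi$. We fix $\delta>0$ so small that no hole has length exactly $\pi/2$ and the $2\delta$-neighborhood of $U$ contains no admissible set. We claim that there are real numbers $\sigma,s_0,s_1,\dots$ with
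\begin{equation}\label{neg}
\sigma|W|+\sum_ks_k=0\qquad\text{and}\qquad\sigma^2|W|+\sum_ks_k^2\cot h_k<0.
\end{equation}

If two holes are longer than $\pi/2$, take $s_0=1$, $s_1=-1$ and all other numbers zero. Otherwise let $T=|W|+\sum_{k\geq1}\tan h_k$. The Corollary gives $h_0>\pi/2$ and $T\geq\tan(\pi-h_0)$. If equality held, extending $W$ into its largest hole by a short arc of length $t$ would give a set satisfying \eqref{region}, because $T+t<\tan(\pi-h_0+t)$. This contradicts the choice of $\delta$. Hence $T+T^2\cot h_0<0$, and we take $\sigma=1$, $s_0=-T$ and $s_k=\tan h_k$ for $k\geq1$.

By \eqref{neg}, there is a continuous function $w:\T\to\mathbb{R}$ with slope $\sigma$ on $W$ and increment $s_k$ across the $k$th hole. Let $\nu$ be the signed measure that has density $\sigma^2$ on $W$ and spreads the mass $s_k^2\cot h_k$ uniformly over the $k$th hole. Then $\nu(\T)<0$.

\smallskip
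\textbf{Step 2: Most Edges are Short.}
Consider a local maximum with at most $\varepsilon n$ $\varepsilon$-outliers, where $\varepsilon\leq\delta$. Every edge $e=\{i,j\}$ with $\theta_i,\theta_j\in W$ satisfies
\begin{equation}\label{edge}
\cos\ell_e\,\bigl(w(\theta_i)-w(\theta_j)\bigr)^2\leq\nu(I_e)\sin\ell_e.
\end{equation}
This is trivial for $\ell_e\in\{0,\pi\}$. Otherwise we cut $I_e$ into whole holes and arcs contained in $W$, apply \eqref{cot} repeatedly, and use $x^2\cot x\leq x$ for the arcs in $W$.

For the remaining edges, of which there are at most $\varepsilon n^2$, \eqref{edge} holds up to an additive constant $C$ depending only on $w$ and $\nu$. Since $\sum_e\nu(I_e)\sin\ell_e=\int J(t)\,d\nu(t)=J\nu(\T)$, inequality \eqref{hess} gives
$$0\leq J\nu(\T)+C\varepsilon n^2.$$
Now we write $1-\cos\ell=\sin^2\ell-\cos\ell\,(1-\cos\ell)$ and use \eqref{lxb} to obtain
\begin{equation}\label{energy}
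\sum_e(1-\cos\ell_e)\leq\sum_e\sin^2\ell_e\leq\sum_e\ell_e\sin\ell_e=2\pi J\leq\frac{2\pi C}{|\nu(\T)|}\,\varepsilon n^2.
\end{equation}

\smallskip
\textbf{Step 3: Counting Clusters.}
Now let $U$ be any set as in the theorem, and suppose that the first part fails along a sequence $\varepsilon\to0$. By Theorem \ref{t1}, the counterexamples eventually have at least one outlier, so $n\geq1/\varepsilon\to\infty$. Along a subsequence there are weak limits
$$\frac1n\sum_i\delta_{\theta_i}\to\rho,\qquad\frac1{n^2}\sum_{i,j}a_{ij}\,\delta_{(\theta_i,\theta_j)}\to\kappa.$$
The probability measure $\rho$ is supported in $U$, we have $\kappa\leq\rho\otimes\rho$, and the first marginal of $\kappa$ is at least $\mu\rho$.

We claim that the support of $\rho$ lies in an open half circle. This is clear if $U$ does. Otherwise \eqref{energy} shows that $\kappa$ is supported on the diagonal, and therefore
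$$\mu\rho\leq\sum_{x}\rho(\{x\})^2\,\delta_x.$$
Thus $\rho$ consists of atoms of mass at least $\mu$. If $\mu(U)=1/2$, there is only one atom. If $\mu(U)=1/3$, there are at most two, and they are not antipodal. The claim follows.

After a rotation, there is then a $c>0$ such that $\cos\theta_j\geq c$ for all but $o(n)$ vertices. By \eqref{field}, \emph{every} vertex satisfies
$$\lambda_i\cos\theta_i=\sum_ja_{ij}\cos\theta_j\geq c\mu n-o(n)>0.$$
All phases lie in an open half circle, which contradicts Theorem \ref{t1}.

\smallskip
\textbf{Step 4: Sharpness.}
Suppose that $U$ contains two antipodal points, say $0$ and $\pi$. Take disjoint sets $P_+,P_-,Q_+,Q_-$ of size $N$, and make $P_+\cup P_-$ and $Q_+\cup Q_-$ into cliques. Add a vertex $y_+$ adjacent to $P_+\cup Q_+$ and a vertex $y_-$ adjacent to $P_-\cup Q_-$. This graph is $2N$-regular on $4N+2$ vertices. With $t=\arcsin(1/(2N))$, place
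$$P_\pm\text{ at }\pm t,\qquad y_\pm\text{ at }\pm\pi/2,\qquad Q_\pm\text{ at }\pm(\pi-t).$$
The equilibrium equations reduce to $N\sin2t=\cos t$, which holds. All edges are shorter than $\pi/2$, so this is a spurious local maximum. For large $N$, only $y_+$ and $y_-$ can be outliers.

If $\mu(U)=1/3$, the origin lies in the convex hull of $U\subset\mathbb{C}$ and on no chord of $U$. By Carath\'eodory's theorem, $U$ contains three points whose gaps $g_0,g_1,g_2$ are shorter than $\pi$. We move them by less than $\varepsilon$, keeping this property, so that the sides $2\sin(g_k/2)$ of their triangle have rational ratios. Choose positive integers $b_k$ for which $b_k\sin(g_k/2)$ does not depend on $k$.

Place a clique of size $N$ at each of the three points. At the midpoint of the $k$th gap, place $b_k$ vertices adjacent to all vertices of the two neighboring cliques. The configuration is critical and all edges are shorter than $\pi/2$. The minimum degree is at least $N$, the number of vertices is $3N+b_0+b_1+b_2$, and there are at most $b_0+b_1+b_2$ outliers.
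\end{proof}

\subsection{Proof of Theorem \ref{t3}.}
\begin{proof}
The hypothesis says that the number $M$ of missing edges is at most $3n-10$. Let $\theta$ be a spurious local maximum and let $d_i$ be the degree of $i$.

\smallskip
\textbf{Step 1: Only Three Outliers.}
Rotate so that $r=\sum_jz_j\geq0$. We bound $r$ as in \cite{ling}. The sum of $\cos(\theta_i-\theta_j)-\cos^2(\theta_i-\theta_j)$ over all ordered pairs is at most $r^2-n^2/2$. By \eqref{lxb}, it is at least $-4M$. Hence $r^2\geq n^2/2-12n$, and so $r\geq2n/3$.

By \eqref{field}, $|(\lambda_i+1)z_i-r|\leq n-1-d_i$. Since $\bigl|p/|p|-1\bigr|\leq2|p-r|/r$ for every complex $p\neq0$, we get
$$\sum_i|z_i-1|\leq\frac{4M}{r}\leq18.$$
The real part of $\lambda_iz_i=\sum_ja_{ij}z_j$ is therefore at least $d_i-18$. Because $\sum_j\sin\theta_j=0$, its imaginary part is at most $9$ in absolute value. So every vertex with $d_i\geq n/4\geq100$ has $|\theta_i|\leq9/82<1/9$.

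Four vertices of degree less than $n/4$ would account for more than $4(3n/4-1)-6=3n-10$ missing edges. We can thus choose three vertices, the outliers, such that all other vertices, the good ones, have $|\theta_i|<1/9$.

\smallskip
\textbf{Step 2: The Outliers Complete a Square.}
Let $2\eta\leq2/9$ be the length of the shortest arc containing the good phases. The outliers cut the rest of the circle into at most four gaps. By Theorem \ref{t1} and \eqref{two}, three or fewer gaps have total length less than $3\pi/2$. So there are four gaps $\gamma_1,\dots,\gamma_4$, separated by the outliers $x,y,v$ in this order.

The four gaps sum to $2\pi-2\eta$, so by \eqref{two} the sum of any two lies in $(\pi-2\eta,\pi)$. In particular $\eta>0$. The identity $2\gamma_1=(\gamma_1+\gamma_2)+(\gamma_1+\gamma_3)-(\gamma_2+\gamma_3)$ and its permutations give
$$\pi/2-2\eta<\gamma_k<\pi/2+\eta.$$
Consider the four classes $\{\text{good}\},\{x\},\{y\},\{v\}$ in cyclic order. Distances between consecutive classes are within $3\eta\leq1/3$ of $\pi/2$, and distances between opposite classes are within $1/3$ of $\pi$.

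\smallskip
\textbf{Step 3: Reading off the Graph.}
Let $q_x,q_y,q_v$ be the numbers of good neighbors of the outliers. We use $\cos(1/3)>0.9$ and $\sin(1/3)<1/3$.
\begin{enumerate}
\item The condition $\lambda_y\geq0$ gives $0.9\,q_y\leq2/3$, so $q_y=0$.
\item Equilibrium at $x$ gives $0.9\,q_x\leq4/3$, so $q_x\leq1$. Likewise $q_v\leq1$.
\item The condition $\lambda_x\geq0$ now gives $0.9\,a_{xv}\leq2/3$, so $a_{xv}=0$.
\end{enumerate}
At most four edges meet the outliers. The edge count forces the good vertices to form a clique and the other edges to form a path $a,x,y,v,b$, where $a$ and $b$ are good.

Suppose that $a=b$, and let $r'\neq0$ be the sum of $z_j$ over the clique. By \eqref{field}, every good vertex $i\neq a$ has $z_i=r'/|r'|$. Then $z_a$ is a real multiple of $r'$ as well, which forces $\eta=0$. This contradiction shows that $a\neq b$.

\smallskip
\textbf{Step 4: The Extremal Graph.}
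Conversely, on this graph place $a,b$ at $\pm t$, the vertices $x,v$ at $\pm(\pi+t)/2$, the vertex $y$ at $\pi$, and all other vertices at $0$. The equilibrium equations reduce to
$$(n-5)\sin t+\sin2t=\cos(t/2),$$
which has a solution $t\in(0,\pi/4)$ by the intermediate value theorem. All edges are then shorter than $\pi/2$, so this is a spurious local maximum.
\end{proof}

\end{document}
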